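# A Short Proof of Efficient Agnostic Learning for Neural Networks with Bounded Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Lee, Bartlett and Williamson that two layer threshold networks, with bounded fan-in and a bounded sum of absolute output weights, can be learned agnostically in polynomial time under the quadratic loss. Each hidden unit of the learned network is obtained by solving linear equations at a few sample points, so the network is determined by a short list of sample indices and bits. One elementary inequality and a sum over these lists then bound its expected loss. No uniform convergence theorem, symmetrization, contraction principle or capacity measure is needed, and the only probabilistic inequalities used are those of Markov and Jensen. The same calculation recovers the original sample complexity and risk bounds.

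**Index Terms** - Agnostic learning, bounded fan-in neural networks, iterative approximation, polynomial-time learning, quadratic loss, sample compression.

## 1 Introduction

Two layer neural networks approximate large classes of functions with few hidden units [3], but fitting even a very small network to data can be NP-hard [6]. Lee, Bartlett and Williamson [17] found a setting in which the computational obstacle disappears. If the fan-in is fixed and the absolute output weights have a bounded sum, a network with nearly optimal expected quadratic loss can be found in polynomial time, for every distribution with bounded targets.

Their proof has three parts. The dichotomies that a hidden unit can induce on the sample are listed, a greedy procedure combines the listed units, and small empirical loss is shown to imply small expected loss. The last part is by far the longest. It rests on a uniform convergence theorem for ratios, proved in an appendix of ten lemmas, and on covering number estimates derived from the pseudo-dimension.

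The shortest route we know in the later literature keeps the first two parts and treats the third with Rademacher averages [5], as in the analyses of greedy learning by Bach [2] and by Nguyen, Ye and Bartlett [20]. Written out in full, it needs symmetrization, the contraction principle, a reduction from the convex hull to single units, and a maximal inequality. The bounded differences inequality is added to obtain logarithmic dependence on the failure probability $\delta$. For accuracy $\epsilon$, the resulting sample size contains a term $\epsilon^{-2}\ln(1/\delta)$, where [17] has $\epsilon^{-1}\ln(1/\delta)$.

In this paper we show that all of these tools can be omitted, while keeping the sharper term. With fan-in $d$, each listed unit is computed from $d+1$ sample points, and the greedy output weights do not depend on the data. Each possible output with $k$ units is therefore independent of all but $k(d+1)$ observations. To each possible output we attach a product with one factor per observation. Its expectation is small because the factors at the unused observations have mean one. For the actual output, the product is exponentially large in the excess loss, because moving halfway towards a better network cannot much reduce the empirical loss. Comparing these two facts proves the theorem.

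The ingredients have precedents. The greedy step is due to Jones [14] and Barron [3], and to [17] in the agnostic case; it is a relative of the Frank–Wolfe method [10]. The listing of dichotomies follows Faragó and Lugosi [9] and [17]. We include short proofs of both. Describing a hypothesis by a few observations is the sample compression method of Littlestone and Warmuth [19]. It was applied to boosting by Freund [11] and developed for agnostic regression in [8, 1]. The usual compression bound based on Hoeffding's inequality would need a sample of order $\epsilon^{-3}$ here, rather than $\epsilon^{-2}$, ignoring logarithms.

The use of curvature of the empirical loss comes from work on offset processes [18, 15]. The closest precedent for our statistical step is the midpoint comparison of van der Hoeven, Zhivotovskiy and Cesa-Bianchi [12, Lemma 1 and Theorem 1]. They combine it with a martingale Bernstein inequality to analyse online learners, and they give earlier references. Sums of mean-one products appear in Barron and Cover [4], and the inequality $\ln(1+u)\ge u-u^2$ is used as in [7]. Our contribution is to combine these ideas into Theorem 2 below, and to observe that it can replace the entire statistical part of [17].

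Section 2 states the theorem. Sections 3, 4 and 5 treat approximation, estimation and computation, and Section 6 combines them. None of the proofs relies on a result from the references.

## 2 Learning Model and Statement of Result

Let $\mathcal X\subseteq\mathbb R^n$ and let $P$ be an arbitrary probability distribution on $\mathcal X\times[-B,B]$. The learner receives independent observations $(x_1,y_1),\dots,(x_m,y_m)$ from $P$. For a function $f$ and a class $F$, write

$$L(f)=\int (f(x)-y)^2\,dP,\qquad \hat L(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad opt(F)=\inf_{f\in F}L(f).$$

**Definition 1** *Let $\sigma(t)=1$ for $t>0$ and $\sigma(t)=0$ otherwise. A hidden unit is a function $x\mapsto\sigma(p(x))$, where $p$ is affine and depends on at most $d$ coordinates. The class $\mathcal N_{B,k}$ consists of the linear combinations of $k$ hidden units whose coefficients satisfy $\sum_j|w_j|\le B$, and $\mathcal N_B=\bigcup_{k\ge1}\mathcal N_{B,k}$.*

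**Theorem 1 (Lee, Bartlett and Williamson [17])** *Fix the fan-in $d$. There is an algorithm which, given $\epsilon>0$, $0<\delta<1$, $n\ge1$, $B>0$ and observations from any $P$ as above, returns $h\in\mathcal N_B$ such that*

$$L(h)\le opt(\mathcal N_B)+\epsilon$$

*with probability at least $1-\delta$. Its sample size and running time are bounded by polynomials in $1/\epsilon$, $1/\delta$, $n$ and $B$.*

As in [17], an arithmetic operation or comparison of real numbers costs one step. We may assume $1\le d\le n$. Dividing targets and networks by $B$ divides every loss by $B^2$, so we take $B=1$ until Section 6.

Let $G$ consist of the hidden units and their negatives. Since $0\in G$, the class $\mathcal N_1$ is the convex hull $co(G)$. Its members take values in $[-1,1]$.

## 3 Iterative Approximation

We need two properties of greedy approximation: it converges at rate $1/k$, and its coefficients are fixed in advance. The proof is the averaging argument of [3, 17], expressed through a variance.

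**Lemma 1** *Let $D\subseteq G$ be finite and nonempty. Put $f_0=0$ and*

$$f_j=(1-\alpha_j)f_{j-1}+\alpha_jg_j,\qquad \alpha_j=\frac2{j+1},$$

*where $g_j\in D$ is chosen to minimize $\hat L(f_j)$. Then for every $k\ge1$ and $f\in co(D)$,*

$$f_k=\sum_{j=1}^k\frac{2j}{k(k+1)}\,g_j\qquad\text{and}\qquad \hat L(f_k)\le\hat L(f)+\frac4k .$$

**Proof.** The formula for $f_k$ follows from $j(j+1)f_j=(j-1)jf_{j-1}+2jg_j$. Let $g$ be a random element of $D$ with mean $f$. Its variance at each point is at most $1$. A minimum is at most an average and $\hat L$ is convex, so

$$\begin{aligned}
\hat L(f_j)&\le \mathbf E_g\,\hat L\big((1-\alpha_j)f_{j-1}+\alpha_jg\big)\\
&\le \hat L\big((1-\alpha_j)f_{j-1}+\alpha_jf\big)+\alpha_j^2\\
&\le(1-\alpha_j)\hat L(f_{j-1})+\alpha_j\hat L(f)+\alpha_j^2 .
\end{aligned}$$

Thus $e_j=\hat L(f_j)-\hat L(f)$ satisfies $j(j+1)e_j\le(j-1)je_{j-1}+4$. Summing gives $k(k+1)e_k\le4k$. $\square$

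## 4 Sample Complexity

We use the following inequality for $a,b\in[-2,2]$:

$$\ln\Big(1+\frac{b^2-a^2}{32}\Big)\ \ge\ \frac{b^2-a^2}{32}-\frac{(b-a)^2}{64}\ =\ \frac1{16}\Big[\Big(\frac{a+b}2\Big)^2-a^2\Big].\tag{1}$$

To see it, put $u=(b^2-a^2)/32$. Then $|u|\le1/8$, so $\ln(1+u)\ge u-u^2$. Also $u^2\le(b-a)^2/64$, because $|a+b|\le4$.

In the next theorem, all dependence on the sample is understood to be measurable. This is automatic in our application, which involves only finitely many arithmetic operations and comparisons.

**Theorem 2** *Let $F$ be a convex class of functions from $\mathcal X$ to $[-1,1]$. Before the sample is drawn, fix a finite set $C$ and, for each $c\in C$, a set $I_c$ of at most $s$ indices and a rule that computes a function $h_c\in F$ from the observations indexed by $I_c$. Suppose a learner, using the whole sample, always selects one of the $h_c$ as its output $h$, and that*

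$$\hat L(h)\le\hat L(f)+\gamma\quad\text{for all }f\in F.$$

*Then*

$$\mathbf E\exp\Big(\frac m{32}\big(L(h)-opt(F)-2\gamma\big)\Big)\le2^s|C| .$$

**Proof.** Fix $f\in F$. For each $c\in C$ define

$$u_c(x,y)=\frac{(f(x)-y)^2-(h_c(x)-y)^2}{32},\qquad \bar u_c=\frac{L(f)-L(h_c)}{32},\qquad M_c=\prod_{i=1}^m\frac{1+u_c(x_i,y_i)}{1+\bar u_c}.$$

Both $u_c$ and $\bar u_c$ lie in $[-1/8,1/8]$, so every factor lies in $(0,2)$. Condition on the observations indexed by $I_c$. Then $h_c$ is fixed, and the factors with $i\notin I_c$ are independent with mean one. Hence $\mathbf E M_c\le2^s$ for each fixed $c$.

Now consider any sample, and let $c^*$ be the learner's selection. Apply (1) with $a=h(x_i)-y_i$ and $b=f(x_i)-y_i$ to the numerators, and apply $\ln(1+t)\le t$ to the denominators. Since $(h+f)/2\in F$,

$$\ln M_{c^*}\ \ge\ \frac m{16}\Big[\hat L\Big(\frac{h+f}2\Big)-\hat L(h)\Big]-m\bar u_{c^*}\ \ge\ \frac m{32}\big(L(h)-L(f)-2\gamma\big).$$

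Therefore

$$\mathbf E\exp\Big(\frac m{32}\big(L(h)-L(f)-2\gamma\big)\Big)\le\mathbf E\sum_{c\in C}M_c\le2^s|C| .$$

Let $L(f)$ tend to $opt(F)$. $\square$

## 5 Loading Algorithm and Computational Complexity

A *code* $\kappa$ consists of a sign $\omega\in\{-1,1\}$, a set $J$ of $d$ coordinates, and $d+1$ pairs

$$(i_0,\beta_0),\dots,(i_d,\beta_d)\in\{1,\dots,m\}\times\{0,1\},$$

with repetitions allowed. The set of codes does not depend on the observations. Its size is at most $2n^d(2m)^{d+1}\le(4nm)^{d+1}$.

Let $V_J$ be the $(d+1)$-dimensional space of affine functions of the coordinates in $J$. To *decode* $\kappa$, solve

$$q(x_{i_r})=\beta_r,\qquad r=0,\dots,d,$$

for $q\in V_J$ by Gaussian elimination, with a fixed pivoting rule and with free variables set to zero. Put $g[\kappa](x)=\omega\,\sigma(q(x))$, or $g[\kappa]=0$ if there is no solution. In either case $g[\kappa]$ belongs to $G$ and is determined by $\kappa$ and $x_{i_0},\dots,x_{i_d}$.

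The next proof is the classical argument about minimal faces of a polyhedron [13]. It needs no general position assumption.

**Lemma 2** *Every $g\in G$ agrees on $x_1,\dots,x_m$ with $g[\kappa]$ for some code $\kappa$.*

**Proof.** Write $g(x)=\omega\,\sigma(p_0(x))$ with $p_0\in V_J$, and let $b_i=\sigma(p_0(x_i))$. Let $Q$ be the set of $p\in V_J$ satisfying the $m$ constraints

$$p(x_i)\ge1\ \text{ if }b_i=1,\qquad p(x_i)\le0\ \text{ if }b_i=0 .$$

It contains a large positive multiple of $p_0$, and $\sigma(p(x_i))=b_i$ for every $p\in Q$ and every $i$. Choose $p\in Q$ for which the set of tight constraints $T=\{i:p(x_i)=b_i\}$ is as large as possible.

We claim that every $q\in V_J$ solving the equations $q(x_i)=b_i$, $i\in T$, lies in $Q$. If not, move along the segment from $p$ to $q$ and stop at its last point in $Q$. The constraints in $T$ are still tight there. So is some constraint violated by $q$, which cannot belong to $T$. This contradicts the choice of $p$.

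In particular $T$ is nonempty, since $Q\ne V_J$. A consistent linear system in $d+1$ unknowns has the same solutions as a subsystem of at most $d+1$ equations. Take such a subsystem of the equations indexed by $T$, repeating an equation if necessary to obtain $d+1$. Together with $\omega$ and $J$, it is the required code. $\square$

The algorithm, with parameters $m$ and $k$, is as follows.

1. Draw $m$ observations and decode every code. Let $D$ be the resulting list.
2. Run $k$ steps of the iteration in Lemma 1 on $D$, breaking ties by a fixed order of the codes. Return $h=f_k$.

Decoding one code and tabulating its values on the sample takes $O(d^3+dm)$ steps. Each iteration takes $O(m)$ steps per code. The total running time is therefore

$$O\big((4nm)^{d+1}(d^3+(d+k)m)\big).\tag{2}$$

## 6 Main Results

For general $B$, run the algorithm on the targets $y_i/B$ and multiply its output by $B$.

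**Theorem 3** *For all $m,k\ge1$ and $0<\delta<1$, the output $h$ belongs to $\mathcal N_{B,k}$ and, with probability at least $1-\delta$,*

$$L(h)-opt(\mathcal N_B)\le\frac{8B^2}k+\frac{32B^2}m\Big(k(d+1)\ln(8nm)+\ln\frac1\delta\Big).\tag{3}$$

*Moreover,*

$$\mathbf E\,L(h)-opt(\mathcal N_B)\le\frac{8B^2}k+\frac{32B^2k(d+1)\ln(8nm)}m.\tag{4}$$

**Proof.** Take $B=1$. By Lemma 2, every $f\in\mathcal N_1$ agrees on the sample with a member of $co(D)$. By Lemma 1, $\hat L(h)\le\hat L(f)+4/k$ for all $f\in\mathcal N_1$, and $h$ is one of the networks

$$h_c=\sum_{j=1}^k\frac{2j}{k(k+1)}\,g[\kappa_j]\in\mathcal N_{1,k},$$

where $c=(\kappa_1,\dots,\kappa_k)$ ranges over the set $C$ of $k$-tuples of codes. Each $c$ names at most $s=k(d+1)$ observations, these determine $h_c$, and $|C|\le(4nm)^s$. Theorem 2 gives

$$\mathbf E\exp\Big(\frac m{32}\Big(L(h)-opt(\mathcal N_1)-\frac8k\Big)\Big)\le(8nm)^{k(d+1)} .$$

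Markov's inequality yields (3), and Jensen's inequality yields (4). $\square$

**Proof. (Theorem 1)** Put $\eta=\epsilon/B^2$. If $\eta\ge1$, return the zero network, whose loss is at most $B^2\le\epsilon$. Otherwise run the algorithm with

$$k=\Big\lceil\frac{16}\eta\Big\rceil,\qquad m=\Big\lceil R\ln(8nR)+\frac{128}\eta\ln\frac1\delta\Big\rceil,\qquad\text{where }R=\frac{128k(d+1)}\eta .$$

The first term on the right of (3) is at most $\epsilon/2$. Since $R\ln(m/R)\le m$, the second is

$$\frac{\epsilon}{4m}\Big(R\ln\frac mR+R\ln(8nR)+\frac{128}\eta\ln\frac1\delta\Big)\le\frac\epsilon{4m}\cdot2m=\frac\epsilon2 .$$

For fixed $d$, the numbers $k$ and $m$, and hence the running time (2), are polynomially bounded in $1/\epsilon$, $1/\delta$, $n$ and $B$. $\square$

The proof also recovers the three rates in [17, Theorem 4]. For $\epsilon<B^2$, the sample size just chosen is

$$m=O\Big(\frac{B^2}\epsilon\Big(\frac{dB^2}\epsilon\ln\frac{2nB^2}\epsilon+\ln\frac1\delta\Big)\Big).$$

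This is their sample complexity, with the logarithm written in scale-invariant form. Inequality (4) is their risk bound for $k$ hidden units. Taking $k=\lceil\sqrt{m/(d\ln(8nm))}\,\rceil$ gives their optimized rate

$$\mathbf E\,L(h)-opt(\mathcal N_B)=O\Big(B^2\sqrt{\frac{d\ln(8nm)}m}\Big).$$

This follows from (4) when $m\ge d\ln(8nm)$, and from $L(h)\le4B^2$ otherwise.

## 7 Discussion

A single count, the number of codes, controls both the running time and the sample size. The geometry of threshold units enters only in Section 5. The proof therefore applies to any uniformly bounded family of basis functions whose restrictions to a sample can be reproduced within the family from polynomially many codes. Each code should name a bounded number of observations, and decoding and evaluation should be efficient.

Our bounds concern networks whose units are decoded from the sample, which is all that Theorem 1 requires. We do not reprove the auxiliary uniform convergence theorem [17, Theorem 3], which applies to all networks of a given size simultaneously. The running time also remains exponential in $d$. There is a known obstacle to removing this dependence: an efficient agnostic learner for unbounded fan-in would give an efficient PAC learner for DNF formulae [16].
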